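\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Stability Proof for the Geometric Control of Load Transportation with Quadrotor UAVs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of quadrotors can steer the position and attitude of a cable-suspended rigid load with a geometric controller due to Lee. For the reduced model, in which the cables are inelastic and the thrust vectors are the inputs, Goodman, Cely, Beckers and Colombo showed that some choice of gains gives exponential tracking when the cable attitude errors are small. We give a short, self-contained proof of this theorem, and show that every choice of positive gains gives local exponential stability. The hypotheses are those used in the original proof: a rank condition on the attachment points, bounds on the reference, and desired cable attitudes that are well defined and turn at a bounded rate. The argument applies one estimate for a damped oscillator to each tracking error, and gives the cables a large weight in the Lyapunov function. Along solutions whose desired cable attitudes obey a similar rate bound, a rescaling of time also recovers the arbitrarily small ultimate bound under bounded disturbances.
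\end{abstract}

\section{Introduction}

Several unmanned aerial vehicles (UAVs) can lift a load that is too heavy for any one of them, and can orient it as well as move it. A cable transmits force only along its own direction, so the controller must turn the cables while it steers the load. Coordinate-free controllers for this task were designed by Lee \cite{lee14,lee18} and by Wu and Sreenath \cite{wu}. Goodman, Cely, Beckers and Colombo \cite{gcbc} reduced a model with stiff elastic cables to the inelastic one and applied Lee's controller to it. Their main stability result \cite[Theorem~1]{gcbc} states that, for a sufficiently small bound on the cable attitude errors, there are gains for which the zero equilibrium of the tracking errors is exponentially stable.

The existence of stabilizing gains also appears in \cite[Proposition~1]{lee14}, whose Lyapunov analysis is the starting point of \cite{gcbc}. An analogous theorem for a rod is in \cite{rod}. In \cite{gcbc}, the derivative of a Lyapunov function is bounded using a $6\times6$ matrix for each cable. These matrices are made positive definite through two nested Schur complements, with large gains and small cable errors. The gains have to be tuned because the load and the cables enter the Lyapunov function with equal weights. We leave the weight of the cables free. It can then absorb the coupling terms, and the matrices are no longer needed.

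The tools are classical. The controller, the error equations and the coupling estimate come from \cite{lee14}, and we rederive the last two. Adding a small cross term to a mechanical energy is the method of Koditschek \cite{kod} and of Bullo and Murray \cite{bm}. Weighted sums of Lyapunov functions are standard for interconnected systems \cite[Section~9.5]{khalil}. Cascade arguments close in spirit to ours are given by Welde, Kvalheim and Kumar \cite{wkk} for almost global asymptotic stability, and by Lopez \cite{lopez} for a single vehicle with a different controller. What we add is the observation that these tools settle the theorem of \cite{gcbc} directly. Apart from basic facts on differential equations, no outside result is used.

\textbf{Contribution:} We work with the reduced model, under the rank and boundedness conditions of Assumption~\ref{as:ref}. (i) Theorem~\ref{th:main} proves exponential stability for all positive gains, provided that near zero error the desired cable attitudes are defined and have bounded angular velocity. This proviso is implicit in \cite{gcbc}. Proposition~\ref{pr:reg} derives it from conditions on the reference alone. (ii) Along solutions with such a bound, the exponential estimate holds on any region where the load errors are bounded and the attitude errors stay away from $180^\circ$. It also holds on the whole domain used in \cite{gcbc} (Remark~\ref{rm:domain}). (iii) Under a similar bound along disturbed solutions, and for small initial cable attitude errors, Theorem~\ref{th:dist} recovers the ultimate boundedness that \cite{gcbc} deduces from its matrix estimates.

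Section~\ref{sec:model} recalls the model and the controller. Section~\ref{sec:track} puts the error dynamics in a common form, proves the stability theorem, and then treats disturbances. The supporting computations are in the Appendix.

\section{Reduced Model and Control Equations}\label{sec:model}

The load has mass $m_L$, inertia $J_L\succ0$, position $x_L\in\R^3$ and attitude $R_L\in SO(3)$. It is carried by $n$ quadrotors of mass $m_Q$ (in \cite{gcbc}, $n=4$). Cable $j$ has length $L$ and direction $q_j\in S^2$, and is attached at the point $r_j$ of the load. We write $\hat a y=a\times y$, and $\vee$ for the inverse of the hat map. With $\omega_j\cdot q_j=0$, the reduced model is
\begin{align}
&\dot x_L=v_L,\quad \dot R_L=R_L\hat\Omega_L,\quad \dot q_j=\omega_j\times q_j,\label{kin}\\
&m_L(\dot v_L+ge_3)=\textstyle\sum_j T_j,\label{newton}\\
&J_L\dot\Omega_L+\Omega_L\times J_L\Omega_L=\textstyle\sum_j r_j\times R_L^TT_j,\label{euler}\\
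&L\dot\omega_j=q_j\times(a_j-u_j/m_Q),\label{cable}
\end{align}
where
\begin{align*}
a_j&=\dot v_L+ge_3+R_L(\hat\Omega_L^2+\dot{\hat\Omega}_L)r_j,\\
T_j&=u_j-m_Q(a_j-L\ddot q_j).
\end{align*}
These are equations (10)--(13) of \cite{gcbc}, with the inertia of the quadrotors moved into the cable forces $T_j$.\footnote{The term containing $r_j$ has a misprinted sign in \cite[(13)]{gcbc}. We use the sign of \cite[(5)]{gcbc} and \cite[(8)]{lee14}, which leads to the error equations analyzed in both papers.} As in \cite[Theorem~1]{gcbc}, the thrust vectors $u_j\in\R^3$ are the inputs.

Let $(\tilde x_L,\tilde R_L)$ be a smooth reference for $t\ge0$, with velocity $\tilde v_L$ and body angular velocity $\tilde\Omega_L$. Put
\[
\cP=\begin{bmatrix}I&\cdots&I\\ \hat r_1&\cdots&\hat r_n\end{bmatrix}.
\]

\begin{assumption}\label{as:ref}
The matrix $\cP$ has rank $6$, and $\dot{\tilde v}_L$, $\tilde\Omega_L$, $\dot{\tilde\Omega}_L$ are bounded.
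\end{assumption}

With $S=\tilde R_L^TR_L$ and $\nu=S^T\tilde\Omega_L$, the load errors are
\begin{align*}
e_{x}&=x_L-\tilde x_L,& e_{v}&=v_L-\tilde v_L,\\
e_{R}&=\tfrac12(S-S^T)^\vee,& e_{\Omega}&=\Omega_L-\nu .
\end{align*}
The desired force and moment on the load are
\begin{align}
\tilde F&=m_L(-k_xe_x-k_ve_v+\dot{\tilde v}_L+ge_3),\label{F}\\
\tilde M&=-k_Re_R-k_\Omega e_\Omega+\nu\times J_L\nu+J_LS^T\dot{\tilde\Omega}_L.\label{M}
\end{align}
They are shared among the cables by
\begin{equation}\label{alloc}
\begin{bmatrix}R_L^T\tilde\mu_1\\ \vdots\\ R_L^T\tilde\mu_n\end{bmatrix}
=\cP^T(\cP\cP^T)^{-1}\begin{bmatrix}R_L^T\tilde F\\ \tilde M\end{bmatrix},
\end{equation}
so that $\sum_j\tilde\mu_j=\tilde F$ and $\sum_jr_j\times R_L^T\tilde\mu_j=\tilde M$. The desired cable motion and the cable errors are
\begin{align*}
\tilde q_j&=-\tilde\mu_j/\|\tilde\mu_j\|,& \tilde\omega_j&=\tilde q_j\times\dot{\tilde q}_j,\\
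e_{q_j}&=\tilde q_j\times q_j,& e_{\omega_j}&=\omega_j+\hat q_j^2\tilde\omega_j .
\end{align*}
The controller is $u_j=u_j^\parallel+u_j^\perp$, where
\begin{align}
u_j^\parallel&=\mu_j+m_QL\|\omega_j\|^2q_j+m_Qq_jq_j^Ta_j,\label{upar}\\
u_j^\perp&=m_QL\hat q_j\xi_j-m_Q\hat q_j^2a_j,\label{uperp}
\end{align}
with $\mu_j=q_jq_j^T\tilde\mu_j$ and
\[
\xi_j=-k_qe_{q_j}-k_\omega e_{\omega_j}-(q_j\cdot\tilde\omega_j)\dot q_j-\hat q_j^2\dot{\tilde\omega}_j .
\]
The controller is defined only where every $\tilde\mu_j$ is nonzero. On that set the closed loop is a smooth differential equation (Appendix~A), and by a \emph{solution} we always mean a solution in that set.

\section{Position and Attitude Tracking of the Rigid Load}\label{sec:track}

\subsection{Error dynamics}

We group the errors into pairs $(e_i,w_i)$, indexed by $\I=\{x,R,q_1,\dots,q_n\}$, as in Table~\ref{tab}.

\begin{table}[htb]
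\centering
\begin{tabular}{ccccccc}
\toprule
$i$&$w_i$&$\Psi_i$&$J_i$&$k_i$&$d_i$&$\beta_i$\\
\midrule
$x$&$e_v$&$\frac12\|e_x\|^2$&$I$&$k_x$&$k_v$&$0$\\[2pt]
$R$&$e_\Omega$&$\frac12\Tr(I-S)$&$J_L$&$k_R$&$k_\Omega$&$\|\tilde\Omega_L\|$\\[2pt]
$q_j$&$e_{\omega_j}$&$1-\tilde q_j\cdot q_j$&$I$&$k_q$&$k_\omega$&$\|\tilde\omega_j\|$\\
\bottomrule
\end{tabular}
\caption{Notation for the error pairs $(e_i,w_i)$}
\label{tab}
\end{table}

For positive gains, define the energies
\[
E_i=k_i\Psi_i+\tfrac12w_i\cdot J_iw_i,\quad
E_q=\textstyle\sum_jE_{q_j},\quad E=\textstyle\sum_{i\in\I}E_i .
\]
For $i\ne x$ we have $\Psi_i=1-\cos\vartheta$ and $\|e_i\|=\sin\vartheta$, where $\vartheta\in[0,\pi]$ is the error angle. Hence $\|e_i\|^2=\Psi_i(2-\Psi_i)$. Given $\psi\in(0,2)$, it follows that
\begin{equation}\label{quad}
(2-\psi)\Psi_i\le\|e_i\|^2\le2\Psi_i
\end{equation}
whenever $\Psi_i<\psi$. For $i=x$, \eqref{quad} always holds.

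Each pair is a damped oscillator with a force $G_i$ that does no work, and an input $Y_i$ that vanishes when the cables are aligned.

\begin{proposition}\label{pr:err}
Let Assumption~\ref{as:ref} hold and let the gains be positive. There are constants $B,C_0$ such that, along every solution and for every $i\in\I$,
\begin{align}
&\dot\Psi_i=e_i\cdot w_i,\qquad G_i\cdot w_i=0,\label{H1}\\
&J_i\dot w_i=-k_ie_i-d_iw_i+G_i+Y_i,\label{H2}\\
&\dot e_i\cdot J_iw_i+e_i\cdot G_i\le B\big(\|w_i\|^2+\beta_i\|e_i\|\|w_i\|\big),\label{H3}
\end{align}
for vectors $G_i$, $Y_i$ satisfying $Y_{q_j}=0$ and
\begin{equation}\label{coupling}
\|Y_i\|^2\le C_0(1+E_x+E_R)\textstyle\sum_j\|e_{q_j}\|^2 .
\end{equation}
\end{proposition}

\textit{Proof:} See Appendix~A.\hfill$\square$

\subsection{Theoretical Analysis}

The closed loop is not literally a cascade, since $\tilde\omega_j$ depends on the state of the load. However, this dependence reaches the cable estimates only through $\beta_{q_j}$ in \eqref{H3}, so any bound on $\tilde\omega_j$ will do. The proof in \cite{gcbc} takes for granted that $\tilde q_j$ is defined and that $\sup\|\tilde\omega_j\|$ is finite; the latter enters through its constant $C_{q_j}$. We record the local form of this hypothesis.

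\begin{assumption}\label{as:reg}
For the gains in use there are $\delta,b>0$ such that, at all times and for all $j$, we have $\tilde\mu_j\neq0$ when $E_x+E_R\le\delta$, and $\|\tilde\omega_j\|\le b$ when $E\le\delta$.
\end{assumption}

Some such hypothesis is necessary. For a nonrotating reference in free fall, the controller is undefined at zero error. Proposition~\ref{pr:reg} below gives a simple sufficient condition.

Let $z=(e_i,w_i)_{i\in\I}$. The zero equilibrium is \emph{exponentially stable} if every solution with $E(t_0)$ small enough exists for all $t\ge t_0$ and satisfies $\|z(t)\|\le Ke^{-\sigma(t-t_0)}\|z(t_0)\|$. Here the smallness threshold and $K,\sigma>0$ must be independent of $t_0$. Smallness is measured by $E$ because $e_R$ and $e_{q_j}$ also vanish at an angle of $180^\circ$.

One lemma serves for all $n+2$ pairs.

\begin{lemma}\label{lm}
Fix $i\in\I$, $k_i,d_i,b>0$, $\psi\in(0,2)$ and $\theta>1$. There are $c,\lambda,C>0$ such that, whenever \eqref{quad}--\eqref{H3} hold with $\beta_i\le b$ and any input $Y_i$, the function $V_i=\sqrt\theta\,(E_i+c\,e_i\cdot J_iw_i)$ satisfies
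\begin{equation}\label{iss}
E_i\le V_i\le\theta E_i,\qquad \dot V_i\le-2\lambda V_i+C\|Y_i\|^2 .
\end{equation}
\end{lemma}

\textit{Proof:} See Appendix~B.\hfill$\square$

For $\psi\in(0,2)$ and $\rho>0$, consider the domain
\[
\D=\{E_x<\rho,\ E_R<\rho,\ \Psi_i<\psi\text{ for }i\ne x\}.
\]
By \eqref{quad}, $E$ and $\|z\|^2$ are bounded by constant multiples of each other on $\D$. A state lies in $\D$ if $E_i<h_i$ for all $i$, where $h_x=\rho$, $h_R=\min\{\rho,k_R\psi\}$ and $h_{q_j}=k_q\psi$.

\begin{theorem}\label{th:main}
Consider the system \eqref{kin}--\eqref{cable} with the controller \eqref{F}--\eqref{uperp}. Let Assumption~\ref{as:ref} hold, and let $k_x,k_v,k_R,k_\Omega,k_q,k_\omega$ be any positive numbers.

\emph{(a)} Given $\psi\in(0,2)$, $\rho,b>0$ and $\theta>1$, there are $N,\lambda>0$ such that every solution with $\|\tilde\omega_j\|\le b$ for all $j$ satisfies
\begin{equation}\label{decay}
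E_i(t)\le\theta\big(E_i(t_0)+NE_q(t_0)\big)e^{-\lambda(t-t_0)},\quad i\in\I,
\end{equation}
as long as it stays in $\D$. It cannot leave $\D$ if $\theta(E_i(t_0)+NE_q(t_0))<h_i$ for all $i$.

\emph{(b)} If Assumption~\ref{as:reg} holds, the zero equilibrium of the tracking errors is exponentially stable.
\end{theorem}

\textit{Proof:} (a) Enlarge $b$ so that it also bounds $\|\tilde\Omega_L\|$. Apply Lemma~\ref{lm} to every pair, and keep the smallest $\lambda$ and the largest $C$. The cables have no input, so $V_q=\sum_jV_{q_j}$ satisfies $\dot V_q\le-2\lambda V_q$ on $\D$. By \eqref{quad} and \eqref{iss}, $\sum_j\|e_{q_j}\|^2\le2V_q/k_q$. Thus \eqref{coupling} gives
\[
C\|Y_i\|^2\le\lambda NV_q\ \text{ on }\D,\qquad N:=\frac{2CC_0(1+2\rho)}{\lambda k_q}.
\]
Therefore, for each $i\in\I$,
\begin{align}
\tfrac{d}{dt}(V_i+NV_q)&\le-2\lambda V_i+\lambda NV_q-2\lambda NV_q\nonumber\\
&\le-\lambda(V_i+NV_q).\label{key}
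\end{align}
Integrating and using $E_i\le V_i\le\theta E_i$ proves \eqref{decay}. Under the stated initial condition, \eqref{decay} would give $E_i<h_i$ for all $i$ at a first exit time from $\D$, which is impossible.

(b) Take $\delta,b$ from Assumption~\ref{as:reg} and any $\psi,\rho,\theta$. Decrease $\delta$ so that $\{E\le\delta\}\subset\D$. Summing \eqref{decay} gives $E(t)\le K_0E(t_0)e^{-\lambda(t-t_0)}$ as long as $E\le\delta$, with $K_0=\theta(1+(n+2)N)$. If $E(t_0)<\delta/K_0$, then $E$ never reaches $\delta$. On bounded time intervals the solution thus stays in a compact set on which the closed loop is smooth, so it exists for all $t\ge t_0$. Since $E$ is comparable to $\|z\|^2$, the claim follows.\hfill$\square$

Part (b) contains \cite[Theorem~1]{gcbc}, with ``there exist gains'' strengthened to ``for all positive gains''.

\begin{remark}\label{rm:domain}
The domain in \cite{gcbc} requires $\Psi_i<1$ for $i\neq x$ and $\|e_{q_j}\|\le\alpha$ for a small $\alpha$, but it leaves the velocities unbounded. The same argument covers all of it, again with $\|\tilde\omega_j\|\le b$. Take $\psi=1$, note that $\lambda$ and $C$ do not depend on $\rho$, and put $V_L=V_x+V_R$. By \eqref{coupling} and \eqref{iss},
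\[
\dot V_L\le-2\lambda V_L+2CC_0\big(n\alpha^2V_L+2V_q/k_q\big).
\]
If $2CC_0n\alpha^2\le\lambda$, then \eqref{key} holds with $V_L$ in place of $V_i$ and $N=4CC_0/(\lambda k_q)$. So $V_L+NV_q$, which is comparable to $\|z\|^2$, decays exponentially on that domain.
\end{remark}

Assumption~\ref{as:reg} can be checked on the reference. Let $\mu_j^0(t)$ be the value of $\tilde\mu_j$ when $E_x=E_R=0$, that is, the nominal force in cable $j$.

\begin{proposition}\label{pr:reg}
Let Assumption~\ref{as:ref} hold. If $\inf_{t,j}\|\mu_j^0(t)\|>0$ and $\ddot{\tilde v}_L$, $\ddot{\tilde\Omega}_L$ are bounded, then Assumption~\ref{as:reg} holds for all positive gains.
\end{proposition}

\textit{Proof:} See Appendix~C.\hfill$\square$

\subsection{Tracking in the presence of disturbances}

In \cite{gcbc}, the matrix estimates are used a second time, to show that bounded disturbances cause an arbitrarily small ultimate error. This also follows from \eqref{key}.

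Suppose that bounded terms are added to \eqref{newton}--\eqref{cable}, and that $a_j$, $\tilde\omega_j$, $\dot{\tilde\omega}_j$ are evaluated along the true motion, as they are in \cite{gcbc}. The effect on the computation in Appendix~A is to replace $Y_i$ in \eqref{H2} by $Y_i+\Delta_i$, with each $\Delta_i$ bounded. For these disturbed equations, write $\bar\Delta=\sup_{t,i}\|\Delta_i\|$ and $z_\kappa=(e_i,w_i/\kappa)_{i\in\I}$.

\begin{theorem}\label{th:dist}
Let Assumption~\ref{as:ref} hold. Fix positive $k_i,d_i,b,\bar x$ and $\psi_0\in(0,2)$. There are $\psi_1,K,\sigma>0$ with the following property. Given $\bar w$ and $\bar\Delta$, use the gains $(\kappa^2k_i,\kappa d_i)$ with $\kappa$ sufficiently large. Then every solution of the disturbed equations that has $\|\tilde\omega_j\|\le\kappa b$ throughout, and starts with
\[
\|e_x\|\le\bar x,\quad\Psi_R\le\psi_0,\quad\Psi_{q_j}\le\psi_1,\quad\|w_i\|\le\bar w,
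\]
satisfies, on its interval of existence,
\[
\|z_\kappa(t)\|\le Ke^{-\kappa\sigma(t-t_0)}\|z_\kappa(t_0)\|+K\bar\Delta/\kappa^2 .
\]
\end{theorem}

\textit{Proof:} Let $\kappa\ge1$ and use the time $\tau=\kappa t$. Divide $w_i,\beta_i$ by $\kappa$ and $G_i,Y_i,\Delta_i$ by $\kappa^2$. The new variables satisfy the disturbed form of \eqref{H1}--\eqref{H3} with the original gains, and we form the $E_i$ from these variables and gains. Also \eqref{coupling} holds with the same $C_0$, because dividing \eqref{F}--\eqref{M} by $\kappa^2$ restores the original feedback terms and shrinks the others.

Choose $\theta>1$ and $\psi$ with $\theta\psi_0<\psi<2$, and take $\rho>\max\{\theta k_x\bar x^2/2,\,2k_R\}$. Put $\varepsilon=\bar\Delta/\kappa^2$. We have $\|Y_i+\Delta_i\|^2\le2\|Y_i\|^2+2\varepsilon^2$. After doubling $N$, inequality \eqref{key} therefore holds in the time $\tau$ with an extra term $C_1\varepsilon^2$, where $C_1=2C(1+nN)$. As long as the solution stays in $\D$,
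\[
E_i(t)\le\theta\big(E_i(t_0)+NE_q(t_0)\big)e^{-\kappa\lambda(t-t_0)}+C_1\varepsilon^2/\lambda .
\]
Here $E_i(t_0)=k_i\Psi_i(t_0)+O(\bar w^2/\kappa^2)$. Taking first $\psi_1$ small and then $\kappa$ large makes the right side less than $h_i$ for every $i$. The solution then stays in $\D$, where $E$ is comparable to $\|z_\kappa\|^2$.\hfill$\square$

For solutions that exist for all time, the ultimate bounds are $O(\kappa^{-2})$ on the $e_i$ and $O(\kappa^{-1})$ on the $w_i$. Like \cite[Theorem~2]{gcbc}, this result is conditional on the bound on $\tilde\omega_j$. Proposition~\ref{pr:reg} does not supply that bound for disturbed motions.

\section{Conclusions}

Under Assumptions~\ref{as:ref} and~\ref{as:reg}, Lee's controller gives local exponential tracking in the reduced model for all positive gains. The proof has three steps: (i) every error pair is a damped oscillator; (ii) the cable oscillators have no input, and the inputs of the load oscillators are bounded by the cable errors; (iii) a large weight on the cables absorbs these inputs. We have not revisited the singular perturbation arguments by which \cite{gcbc} passes to the quadrotor attitude loop and to elastic cables. It would be useful to describe the initial states, far from the reference, from which the desired cable forces stay away from zero.

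\section*{Appendix}

\subsection*{A. Proof of Proposition \ref{pr:err}}

\textit{Closed loop.} Since $\dot\omega_j=q_j\times\ddot q_j$, equation \eqref{cable} says that $T_j$ is parallel to $q_j$. With $q_j\cdot\ddot q_j=-\|\omega_j\|^2$ and \eqref{upar}, this gives $T_j=q_jq_j^TT_j=\mu_j$. Since $\xi_j\perp q_j$ and $\hat q_j^3=-\hat q_j$, substituting \eqref{uperp} in \eqref{cable} gives $\dot\omega_j=\xi_j$.

The load accelerations are thus smooth functions of time, the load state and the cable directions. So is $\tilde\omega_j$ where $\tilde\mu_j\ne0$, and $\dot{\tilde\omega}_j$ depends in addition on the cable velocities. Hence the closed loop is an explicit smooth differential equation.

\textit{Inputs.} The right sides of \eqref{newton} and \eqref{euler} are $\tilde F+m_LY_x$ and $\tilde M+Y_R$, where
\[
Y_x=\tfrac1{m_L}\textstyle\sum_j(\mu_j-\tilde\mu_j),\quad
Y_R=\textstyle\sum_jr_j\times R_L^T(\mu_j-\tilde\mu_j).
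\]
Now $\|\mu_j-\tilde\mu_j\|=\|\tilde\mu_j\times q_j\|=\|\tilde\mu_j\|\|e_{q_j}\|$. By \eqref{F}--\eqref{alloc} and Assumption~\ref{as:ref}, $\|\tilde\mu_j\|^2$ is at most a constant times $1+E_x+E_R$. This proves \eqref{coupling}.

We check \eqref{H1}--\eqref{H3} with $B=\max\{1,3\|J_L\|\}$, dropping the indices.

\textit{Load position.} Here $\dot e=w$ and $G=0$, and the claims follow from \eqref{newton} and \eqref{F}.

\textit{Load attitude.} We have $\dot S=S\hat w$, so $\dot\Psi=-\frac12\Tr(S\hat w)=e\cdot w$. The matrix $\dot{\hat e}$ is the skew part of $S\hat w$, so comparing Frobenius norms gives $\|\dot e\|\le\|w\|$. Next, $\Omega=w+\nu$ and $\dot\nu=\nu\times w+S^T\dot{\tilde\Omega}$. Thus \eqref{euler} and \eqref{M} give \eqref{H2} with
\begin{align*}
G&=\nu\times J\nu-\Omega\times J\Omega-J(\nu\times w)\\
&=(J\Omega)\times w-(\hat\nu J+J\hat\nu)w .
\end{align*}
The matrix $\hat\nu J+J\hat\nu$ is skew, so $G\cdot w=0$. Finally, $\|G\|\le\|J\|(\|w\|+3\|\tilde\Omega\|)\|w\|$ and $\|e\|\le1$, which gives \eqref{H3}.

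\textit{Cables.} Since $w=\omega-\tilde\omega+(q\cdot\tilde\omega)q$, we have $\dot q=(\tilde\omega+w)\times q$, while $\dot{\tilde q}=\tilde\omega\times\tilde q$. Therefore
\[
\dot\Psi=-\tilde q\cdot(w\times q)=e\cdot w,\qquad
\dot e=\tilde\omega\times e+\tilde q\times(w\times q).
\]
In particular $\|\dot e\|\le\|\tilde\omega\|\|e\|+\|w\|$. Differentiating $w$ and using $\dot\omega=\xi$ gives \eqref{H2} with $Y=0$ and $G=(\dot q\cdot\tilde\omega)q$. This $G$ is orthogonal to both $e$ and $w$, so \eqref{H1} and \eqref{H3} follow.\hfill$\square$

\subsection*{B. Proof of Lemma \ref{lm}}

Drop the index $i$, so that $E$ stands for $E_i$, and put $X=e\cdot Jw$. By \eqref{H1}--\eqref{H3} and Young's inequality,
\begin{align*}
\dot E&=-d\|w\|^2+w\cdot Y\le-\tfrac d2\|w\|^2+\tfrac1{2d}\|Y\|^2,\\
\dot X&\le-k\|e\|^2+B\|w\|^2+(Bb+d)\|e\|\|w\|+\|e\|\|Y\|\\
&\le-\tfrac k2\|e\|^2+A\|w\|^2+\tfrac1k\|Y\|^2,
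\end{align*}
where $A=B+(Bb+d)^2/k$. By \eqref{quad}, $|X|\le\sqrt{\|J\|/k}\,E$. Choose $c>0$ so small that $cA\le d/4$ and $E\le V\le\theta E$. Then
\[
\dot E+c\dot X\le-\tfrac{ck}2\|e\|^2-\tfrac d4\|w\|^2+\big(\tfrac1{2d}+\tfrac ck\big)\|Y\|^2 .
\]
By \eqref{quad}, the first two terms add up to at most $-\gamma E$, where $\gamma=\frac12\min\{c(2-\psi),\,d/\|J\|\}$. So \eqref{iss} holds with $2\lambda=\gamma/\sqrt\theta$ and $C=\sqrt\theta\,(\frac1{2d}+\frac ck)$.\hfill$\square$

\subsection*{C. Proof of Proposition \ref{pr:reg}}

Since $R_L=\tilde R_LS$, the vector $\tilde\mu_j$ is a polynomial in $(e_x,e_v,S,e_\Omega)$. Its coefficients are polynomials in $\tilde R_L$, $\dot{\tilde v}_L$, $\tilde\Omega_L$, $\dot{\tilde\Omega}_L$, so they are bounded and have bounded time derivatives. Because $\|S-I\|_F^2=4\Psi_R$, we have $\tilde\mu_j-\mu_j^0\to0$ uniformly in $t$ as $E_x+E_R\to0$. For small $\delta$, the norm $\|\tilde\mu_j\|$ is therefore bounded away from zero on $\{E_x+E_R\le\delta\}$.

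On this set, the load equations of Appendix~A bound $\dot e_x$, $\dot e_v$, $\dot S$ and $\dot e_\Omega$. These equations do not involve $\tilde\omega_j$. Hence $\dot{\tilde\mu}_j$ is bounded, and so is $\|\tilde\omega_j\|=\|\dot{\tilde q}_j\|\le\|\dot{\tilde\mu}_j\|/\|\tilde\mu_j\|$.\hfill$\square$

\end{document}
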